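# Prox-regular sets that force solvability of strongly monotone split variational inequality problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The split nonconvex variational inequality problem asks one point to solve two variational inequalities linked by a bounded linear operator $A$, and its convergence theory assumes that such a point exists. We ask whether the constraint sets can guarantee this. In separable infinite-dimensional real Hilbert spaces, we construct a single pair of connected, unbounded, uniformly prox-regular sets with $C^{1,1}$ boundaries on which the problem is solvable for all strongly monotone Lipschitz mappings if and only if $A$ is not compact. No relation between the mappings and $A$ is required. This is impossible if the second set has a $C^2$ boundary. Moreover, no uniformly prox-regular pair in these spaces serves more than a meagre set of compact operators, unless the origin is an isolated point of the second set. If the second set is a prescribed closed convex subset of the range of $A$ with at least two points, a suitable first set exists if and only if $\ker A$ is infinite-dimensional. The construction rests on the Odell–Schlumprecht distortion theorem.

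**2020 MSC:** Primary 47J20, 49J40; Secondary 46B20, 49J52

**Keywords:** Split nonconvex variational inequality problem; Existence of solutions; Uniform prox-regularity; Distortion of Hilbert space

## Introduction

Kazmi [1] carried the split variational inequality problem of Censor et al. [2] over to nonconvex constraints in the following way. Let $H_1,H_2$ be real Hilbert spaces, and let $C_r\subseteq H_1$ and $Q_s\subseteq H_2$ be uniformly prox-regular with constants $r,s\in(0,\infty)$. Given mappings $f:H_1\to H_1$, $g:H_2\to H_2$ and a bounded linear operator $A:H_1\to H_2$, the *split nonconvex variational inequality problem* (SNVIP) asks for $x^*\in C_r$ such that $y^*=Ax^*\in Q_s$ and

$$\langle f(x^*),x-x^*\rangle+\frac{\|f(x^*)\|}{2r}\|x-x^*\|^2\ge0,\quad\forall x\in C_r,\tag{1a}$$

$$\langle g(y^*),y-y^*\rangle+\frac{\|g(y^*)\|}{2s}\|y-y^*\|^2\ge0,\quad\forall y\in Q_s.\tag{1b}$$

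Two inequalities are imposed on one unknown, and the convergence theorems of [1–3] take the existence of a solution as a hypothesis. In [1], $f$ and $g$ are strongly monotone and Lipschitz continuous. For a single inequality over a closed convex set, these properties guarantee a solution. For the split problem, convexity is an obstacle. If $C_r$ is convex, then (1a) has exactly one solution $x^*$. If $Ax^*$ is a nonisolated point of $Q_s$, then (1b) fails for $g(y)=y-z$, where $z\in Q_s$ and $0<\|z-Ax^*\|<2s$.

The closest earlier work is that of Li [4], who raised the existence question for the convex problem. His theorems assume that $A$ maps one constraint set onto the other and satisfies a compatibility condition with $f$ and $g$. Stability of the split feasibility problem, where $f=g=0$, is studied in [5,6]. We know of no earlier existence theorem for a split variational inequality in which $f$, $g$ and $A$ vary independently.

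In this paper, we ask whether *nonconvex sets without isolated points can make SNVIP solvable for all strongly monotone Lipschitz $f$ and $g$*. In separable infinite-dimensional spaces they can, and one pair of sets works for every noncompact $A$ (Theorem 1). Taking $A=I$, any two strongly monotone Lipschitz variational inequalities, one over each set, have a common solution. For a fixed noncompact $A$, we can also arrange the inclusion $A(C_r)\subseteq Q_s$ assumed in [1, Theorem 1] (Corollary 1). Further, we settle the case of a prescribed convex second set in the range of $A$ (Theorem 2). Theorems 3 and 4 show what goes wrong for compact operators and for $C^2$ boundaries.

Our main tool is the solution of the distortion problem by Odell and Schlumprecht [7]. Recording information in the index of a norm is an idea from the codings of Maurey and Rosenthal [8] and Gowers and Maurey [9]. Meeting two requirements by alternate moves at decreasing scales is familiar from Schmidt's game [10]. Prescribing derivatives on a fractal set and then extending goes back to Whitney [11]. Infinite-dimensional examples with many critical values or many gradients appear in [12,13].

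We first fix notation and recall what we need. Throughout, Hilbert spaces are real and separable, subspaces are closed, and constraint sets are nonempty and closed. Finite sets count as countable, and $I-z$ denotes the mapping $x\mapsto x-z$.

**Definition 1.** Let $x\in D\subseteq H$. The *proximal normal cone* $N_D^P(x)$ consists of the vectors $\xi$ for which there is $\sigma\ge0$ with

$$\langle\xi,x'-x\rangle\le\sigma\|x'-x\|^2,\quad\forall x'\in D.$$

The set $D$ is *uniformly $r$-prox-regular* if one can always take $\sigma=\|\xi\|/(2r)$.

**Definition 2.** The set $D$ has a *$C^2$ boundary* if each boundary point has an open neighbourhood $O$ with $D\cap O=\{\psi\le0\}$, where $\psi\in C^2(O)$ and $\nabla\psi$ does not vanish. It has a *$C^{1,1}$ boundary* if the same holds with $\psi\in C^1(O)$ and $\nabla\psi$ Lipschitz continuous.

In either case, every proximal normal at $x\in D\cap O$ is a multiple of $\nabla\psi(x)$. At an interior point of any set, the only proximal normal is $0$.

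**Proposition 1** ([7]; see Section 1 and Theorem 3.4 of the arXiv version). Let $H$ be infinite-dimensional. There are numbers $\varepsilon_i\downarrow0$ and sets $\mathcal A_i$ of unit vectors, $i\ge1$, such that:

(1) each $\mathcal A_i$ is at distance zero from the unit sphere of every infinite-dimensional subspace;

(2) $|\langle a,b\rangle|\le\varepsilon_{\min\{i,l\}}$ whenever $a\in\mathcal A_i$, $b\in\mathcal A_l$ and $i\ne l$.

**Proposition 2** (Wells [14], in the form of [15, Theorem 3.4]). Let $\emptyset\ne X\subseteq H$ and $M>0$. Suppose that $\tau:X\to\mathbb R$ and $\xi:X\to H$ satisfy

$$\tau(\theta')-\tau(\theta)-\tfrac12\langle\xi(\theta)+\xi(\theta'),\theta'-\theta\rangle\le\tfrac M4\|\theta-\theta'\|^2-\tfrac1{4M}\|\xi(\theta)-\xi(\theta')\|^2\tag{2}$$

for all $\theta,\theta'\in X$. Put

$$q(x)=\inf_{\theta\in X}\left\{\tau(\theta)+\langle\xi(\theta),x-\theta\rangle+\tfrac M2\|x-\theta\|^2\right\}+\tfrac M2\|x\|^2,$$

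and let $\operatorname{conv}(q)$ be its convex envelope. Then $\phi=\operatorname{conv}(q)-\frac M2\|\cdot\|^2$ has an $M$-Lipschitz gradient, and $\phi=\tau$, $\nabla\phi=\xi$ on $X$.

## Always solvable split problems

For $F:H\to H$ and $D\subseteq H$, write

$$S(F,D)=\{x\in D:-F(x)\in N_D^P(x)\}.$$

By Definition 1, the solution set of SNVIP (1a,b) is $S(f,C_r)\cap A^{-1}(S(g,Q_s))$.

**Definition 3.** A mapping $F:H\to H$ is *admissible* if there are $\alpha,\beta>0$ such that

$$\langle F(x)-F(x'),x-x'\rangle\ge\alpha\|x-x'\|^2,\qquad\|F(x)-F(x')\|\le\beta\|x-x'\|$$

for all $x,x'\in H$. The triple $(C_r,Q_s,A)$ is *always solvable* if SNVIP (1a,b) has a solution for all admissible $f$ and $g$.

Our sets will be superlevel sets of functions of the following kind.

**Definition 4.** Let $K>0$. A *$K$-gauge* is a continuous, positively homogeneous function $h$ that is positive and $C^1$ away from the origin and satisfies

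$$h(x')-\langle\nabla h(x),x'\rangle\le\frac K{\|x\|}\|x'-x\|^2,\quad\forall x\ne0,\ \forall x'.\tag{3}$$

The gradient of a gauge is constant on open rays, and $\langle\nabla h(x),x\rangle=h(x)$. Hence, for $c>0$,

$$h(x)=c\le h(x')\quad\Longrightarrow\quad\langle-\nabla h(x),x'-x\rangle\le\frac K{\|x\|}\|x'-x\|^2.\tag{4}$$

**Lemma 1.** (1) Let $\phi:H\to(0,\infty)$ have a Lipschitz gradient. Then $h(x)=\|x\|\phi(x/\|x\|)$, with $h(0)=0$, is a $K$-gauge for some $K$. With $\theta=x/\|x\|$,

$$\nabla h(x)=\nabla\phi(\theta)+\kappa(\theta)\theta,\qquad\kappa(\theta):=\phi(\theta)-\langle\nabla\phi(\theta),\theta\rangle.\tag{5}$$

(2) Let $\gamma_1,\dots,\gamma_m$ be $K$-gauges on a nonzero subspace $Y\subseteq H$, and let $c\ge2Kr$. Then $D=\{x\in Y:\min_k\gamma_k(x)\ge c\}$ is uniformly $r$-prox-regular in $H$ and homeomorphic to $\{x\in Y:\|x\|\ge1\}$.

*Proof.* (1) Formula (5) follows by differentiation. The functions $\phi$ and $\kappa$ are bounded on the unit sphere; in particular, $h$ is continuous at $0$. Inequality (3) is trivial for $x'=0$. Otherwise, with $\theta'=x'/\|x'\|$, its left side equals

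$$\|x'\|\left[\phi(\theta')-\phi(\theta)-\langle\nabla\phi(\theta),\theta'-\theta\rangle+\tfrac12\kappa(\theta)\|\theta'-\theta\|^2\right].$$

This is at most $K\|x'\|\|\theta'-\theta\|^2$ for a suitable constant $K$. Since $\|x\|\|x'\|\|\theta'-\theta\|^2\le\|x'-x\|^2$, we obtain (3).

(2) Let $x,x'\in D$ and $\xi\in N_D^P(x)$. Take $\mu>K\|x'-x\|^2/(c\|x\|)$ and put $v=x'-x+\mu x$. If $\gamma_k(x)=c$, then (4) gives

$$\langle\nabla\gamma_k(x),v\rangle\ge\mu c-\frac K{\|x\|}\|x'-x\|^2>0.$$

Thus $x+tv\in D$ for small $t>0$, and so $\langle\xi,v\rangle\le0$. It follows that $\langle\xi,x'-x\rangle\le\mu\|\xi\|\|x\|$. Letting $\mu$ decrease to its lower bound, we get

$$\langle\xi,x'-x\rangle\le\frac Kc\|\xi\|\|x'-x\|^2\le\frac{\|\xi\|}{2r}\|x'-x\|^2.$$

The required homeomorphism is $x\mapsto(\min_k\gamma_k(x))\,x/(c\|x\|)$. □

**Lemma 2.** On an infinite-dimensional Hilbert space $H$ there are seminorms $p_i\le\|\cdot\|$, $i\ge1$, such that:

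(1) $p_i(x)\to0$ as $i\to\infty$, for every $x\in H$;

(2) for every $i$, every infinite-dimensional subspace contains a unit vector $e$ with $p_i(e)\ge9/10$ and $p_l(e)\le1/10$ for all $l>i$.

*Proof.* Discard finitely many of the sets in Proposition 1, so that $\varepsilon_1\le1/20$, and put $p_i(x)=\sup_{a\in\mathcal A_i}|\langle x,a\rangle|$. Any unit vector within $1/20$ of a point of $\mathcal A_i$ satisfies the inequalities in assertion (2).

Suppose that $p_i(x)>\delta>0$ for infinitely many $i$. Given $m$, take $m$ such indices with $\varepsilon_i\le1/m$. For each of them choose $a_i\in\pm\mathcal A_i$ with $\langle x,a_i\rangle>\delta$. Then $\|\sum a_i\|^2\le2m$, so $m\delta\le\|x\|\sqrt{2m}$. This is impossible for large $m$. □

For the rest of this section, $H_1$ and $H_2$ are infinite-dimensional. In each of them, fix seminorms $p_i$ as in Lemma 2 and a dense sequence $(w_i)$. We use the same letters in both spaces. For $t>0$, put

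$$P_i(t)=\{x:p_i(x)\ge3t/4\text{ and }p_l(x)\le t/4\text{ for all }l>i\}.$$

Applying the seminorm with the larger index shows that

$$\operatorname{dist}(P_i(t),P_l(t))\ge t/2,\quad i\ne l.\tag{6}$$

Let $t_n=50^{-n}$. Put $j(n)=1$ for odd $n$ and $j(n)=2$ for even $n$, so that the two spaces use alternate scales. The idea is that membership in $P_i(t_n)$ will dictate a gradient close to $w_i$.

**Definition 5.** For $j=1,2$, let $E_j$ be the set of pairs $(\theta,\xi)\in H_j\times H_j$ such that $\|\theta\|=1$, $\langle\xi,\theta\rangle\ge\|\xi\|^2$, and, for every $n\ge1$ with $j(n)=j$, there is an index $i$ satisfying

$$\theta\in P_i(t_n),\quad\|\xi-w_i\|\le t_n,\quad|\langle\xi-w_i,\theta\rangle|\le t_n^2,\quad\langle\xi,\theta\rangle\ge1/i.\tag{7}$$

**Lemma 3.** There are $K>0$ and $K$-gauges $h_j$ on $H_j$, $j=1,2$, whose gradients are locally Lipschitz away from the origin, such that $\nabla h_j(\theta)=\xi$ for all $(\theta,\xi)\in E_j$.

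*Proof.* Fix $j$. We may assume that $E_j\ne\emptyset$. Let $(\theta,\xi),(\theta',\xi')\in E_j$ and $d=\|\theta-\theta'\|$.

Suppose that $t=t_n>2d$ and $j(n)=j$. By (6), both pairs satisfy (7) with the same index $i$. Since

$$\langle\xi'-\xi,\theta'\rangle=\langle\xi'-w_i,\theta'\rangle-\langle\xi-w_i,\theta\rangle-\langle\xi-w_i,\theta'-\theta\rangle,$$

we obtain

$$\|\xi'-\xi\|\le2t,\qquad|\langle\xi'-\xi,\theta'\rangle|\le3t^2.\tag{8}$$

These inequalities also hold for $t=1$, because $\|\xi\|,\|\xi'\|\le1$.

If $d=0$, then (8) gives $\xi=\xi'$. Thus $E_j$ is the graph of a function $\theta\mapsto\xi(\theta)$. If $d>0$, take the smallest $t$ for which (8) was just established. The next smaller scale $t_n$ with $j(n)=j$ is at least $t/2500$ and at most $2d$. Hence $t\le5000d$, and

$$\|\xi'-\xi\|\le10^4d,\qquad|\langle\xi'-\xi,\theta'\rangle|\le10^8d^2.$$

By symmetry, the last bound also holds with $\theta$ in place of $\theta'$. Put $\tau(\theta)=\langle\xi(\theta),\theta\rangle$. The left side of (2) equals $\frac12\langle\xi'-\xi,\theta+\theta'\rangle$, so (2) holds with $M=10^9$. Let $q$ and $\phi$ be given by Proposition 2.

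Next, we show that $\phi>0$. Fix $u\in H_j$ and put

$$\eta=\inf_{(\theta,\xi)\in E_j}\left\{\tfrac12\tau(\theta)+\tfrac14\|u-\theta\|^2\right\}.$$

By (6), all pairs with $\|\theta-u\|<t_j/4$ have the same index $i$ at the scale $t_j$, and they satisfy $\tau(\theta)\ge1/i$. Therefore $\eta>0$. Since $\|\xi\|^2\le\tau(\theta)$, we have $\langle\xi,x-\theta\rangle\ge-\frac12\tau(\theta)-\frac12\|x-\theta\|^2$. Thus, for every $x\in H_j$,

$$\begin{aligned}&\tau(\theta)+\langle\xi,x-\theta\rangle+\tfrac M2\|x-\theta\|^2+\tfrac M2\|x-u\|^2\\&\qquad\ge\tfrac12\tau(\theta)+\tfrac12\|x-\theta\|^2+\tfrac12\|x-u\|^2\ge\eta.\end{aligned}$$

So the continuous affine function $x\mapsto\eta+\frac M2(\|x\|^2-\|x-u\|^2)$ lies below $q$, and hence below $\operatorname{conv}(q)$. Taking $x=u$ gives $\phi(u)\ge\eta>0$.

Let $h_j$ be the gauge obtained from $\phi$ in Lemma 1(1). For $(\theta,\xi)\in E_j$ we have $\kappa(\theta)=0$, so (5) gives $\nabla h_j(\theta)=\xi$. Formula (5) also shows that $\nabla h_j$ is locally Lipschitz away from $0$. Finally, let $K$ be the larger of the two gauge constants. □

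The gauges $h_1,h_2$ are now fixed, and they do not depend on $f$, $g$ or $A$. We next describe the iteration that produces solutions.

Let $c>0$ and $a\in H_1$, let $f,g$ be admissible, and let $Y\subseteq H_1$ be a subspace such that $A|_Y$ is not compact. For some $\lambda>0$, the spectral subspace of the modulus of $A|_Y$ belonging to $[\lambda,3\lambda/2]$ is infinite-dimensional, since otherwise $A|_Y$ would be compact. Call it $Y_0$. Then $Y_0\subseteq Y$ and

$$\lambda\|y\|\le\|Ay\|\le\tfrac32\lambda\|y\|,\quad\forall y\in Y_0.\tag{9}$$

Write $A_1=I$, $A_2=A$, $F_1=f$ and $F_2=g$. Fix a unit vector $u\in Y_0$ and, for large $T$, put

$$x_1=a+Tu,\qquad R_j=\|A_jx_1\|,\qquad B_j=A_j/R_j.$$

As $T\to\infty$, we have $R_j\to\infty$ and $R_2/R_1\to\|Au\|$. By (9), for all large $T$,

$$\tfrac12\|B_1y\|\le\|B_2y\|\le2\|B_1y\|,\quad\forall y\in Y_0.\tag{10}$$

The mapping $\tilde F_j(z)=F_j(R_jz)/R_j$ has the same constants $\alpha,\beta$ as $F_j$, and $\|\tilde F_j(0)\|\le\alpha/4$ for large $T$. On the annulus $\Omega_j=\{z\in H_j:1/2\le\|z\|\le2\}$ we then have

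$$\|\tilde F_j(z)\|\le2\beta+\alpha,\qquad\langle\tilde F_j(z),z\rangle\ge\alpha\|z\|^2-\tfrac\alpha4\|z\|\ge\tfrac\alpha8.$$

Define

$$G_j(z)=\frac c{R_j}\cdot\frac{\tilde F_j(z)}{\langle\tilde F_j(z),z\rangle},\quad z\in\Omega_j.$$

The second factor is bounded and Lipschitz on $\Omega_j$, with constants depending only on $\alpha$ and $\beta$. Hence, for all large $T$ and all $z,z'\in\Omega_j$,

$$\langle G_j(z),z\rangle=\frac c{R_j},\quad\|G_j(z)\|^2\le\frac c{2R_j},\quad\|G_j(z)-G_j(z')\|\le\tfrac14\|z-z'\|.\tag{11}$$

**Algorithm 1.** Take $T$ large enough for the preceding estimates, and start from $x_1=a+Tu$. For $n=1,2,\dots$, with $j=j(n)$, put

$$z_n=B_jx_n,\quad\xi_n=G_j(z_n),\quad Y_n=\{v\in Y_{n-1}:\langle\xi_n,B_jv\rangle=0\}.\tag{12a}$$

Choose an index $i_n\ge2R_j/c$ such that

$$\|w_{i_n}-\xi_n\|\le t_n^2,\qquad p_l(z_n)\le t_n/20\quad\forall l\ge i_n.\tag{12b}$$

Choose $v_n\in Y_n$ such that

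$$\|B_jv_n\|=t_n,\quad p_{i_n}(B_jv_n)\ge\tfrac9{10}t_n,\quad p_l(B_jv_n)\le\tfrac1{10}t_n\quad\forall l>i_n,\tag{12c}$$

and set $x_{n+1}=x_n+v_n$.

## Results

We begin with the convergence of Algorithm 1.

**Proposition 3.** In the setting above, Algorithm 1 is well defined, and $(x_n)$ converges strongly to a point $x^*\in a+Y$ with $\|x^*\|\ge R_1/2$. Moreover, $h_1(x^*)=h_2(Ax^*)=c$, and $f(x^*)$ and $g(Ax^*)$ are positive multiples of $\nabla h_1(x^*)$ and $\nabla h_2(Ax^*)$, respectively.

*Proof.* By (10) and (12c), every step that has been made satisfies $\|B_kv_m\|\le2t_m$ for $k=1,2$. Also,

$$\sum_{m>n}2t_m=\frac{2t_n}{49}<\frac{t_n}{20},\quad n\ge0.\tag{13}$$

Since $\|B_kx_1\|=1$, all iterates satisfy $19/20\le\|B_kx_n\|\le21/20$. Thus $\xi_n$ is defined. The choice (12b) is possible by Lemma 2(1), because every ball contains $w_i$ for infinitely many $i$. The subspace $Y_n$ has finite codimension in $Y_0$, and $B_j$ is bounded below on it. So $B_jY_n$ is closed and infinite-dimensional, and Lemma 2(2) provides (12c). Hence the algorithm is well defined, and $x_n\to x^*\in a+Y$.

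Fix $j\in\{1,2\}$ and put

$$z=B_jx^*,\qquad\theta=z/\|z\|,\qquad\xi=G_j(z).$$

We have $19/20\le\|z\|\le21/20$, which for $j=1$ gives the bound on $\|x^*\|$. We claim that $(\theta,\xi)\in E_j$. Let $j(n)=j$ and $i=i_n$.

First, by (11) and the choice of $i_n$,

$$\langle\xi,\theta\rangle=\frac c{R_j\|z\|}\ge\frac c{2R_j}\ge\max\{\|\xi\|^2,1/i\}.$$

Second, (13) gives $\|z-z_n-B_jv_n\|\le t_n/20$. Together with (12b,c), this yields

$$p_i(z)\ge\tfrac45t_n,\qquad p_l(z)\le\tfrac15t_n\quad\forall l>i.$$

Dividing by $\|z\|$, we get $p_i(\theta)\ge\frac{16}{21}t_n>\frac34t_n$ and $p_l(\theta)\le\frac4{19}t_n<\frac14t_n$. Thus $\theta\in P_i(t_n)$.

Third, $\|z-z_n\|\le\frac{21}{20}t_n$, so (11) and (12b) give

$$\|\xi-w_i\|\le\tfrac14\|z-z_n\|+t_n^2\le t_n.$$

Finally, $v_m\in Y_n$ for all $m\ge n$, so $\langle\xi_n,z-z_n\rangle=0$. By (11),

$$\langle\xi_n,z\rangle=\langle\xi_n,z_n\rangle=c/R_j=\langle\xi,z\rangle.$$

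Therefore $|\langle\xi-w_i,\theta\rangle|=|\langle\xi_n-w_i,\theta\rangle|\le t_n^2$. This proves the claim.

Since $A_jx^*=R_jz$, Lemma 3 gives $\nabla h_j(A_jx^*)=\xi$, which is a positive multiple of $F_j(A_jx^*)$. Further, $h_j(A_jx^*)=\langle\xi,R_jz\rangle=c$. □

**Theorem 1.** Let $H_1,H_2$ be separable infinite-dimensional real Hilbert spaces, and let $r,s\in(0,\infty)$. There are a uniformly $r$-prox-regular set $C_r\subseteq H_1$ and a uniformly $s$-prox-regular set $Q_s\subseteq H_2$ with the following properties.

(1) Each set has a $C^{1,1}$ boundary, omits the origin, and is homeomorphic to the complement of the open unit ball.

(2) Let $f,g$ be strongly monotone and Lipschitz continuous, and let $A:H_1\to H_2$ be bounded and linear. If $Y$ is a subspace such that $A|_Y$ is not compact, then every translate of $Y$ contains an unbounded set of solutions of SNVIP (1a,b).

(3) The triple $(C_r,Q_s,A)$ is always solvable if and only if $A$ is not compact.

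*Proof.* Put $c=2K\max\{r,s\}$ and

$$C_r=\{x\in H_1:h_1(x)\ge c\},\qquad Q_s=\{y\in H_2:h_2(y)\ge c\}.$$

Prox-regularity and assertion (1) follow from Lemmas 1 and 3, since $\langle\nabla h_j(x),x\rangle=h_j(x)>0$ for $x\ne0$.

Let $x^*$ be given by Proposition 3. By (4), we have $-f(x^*)\in N_{C_r}^P(x^*)$ and $-g(Ax^*)\in N_{Q_s}^P(Ax^*)$. So $x^*$ solves SNVIP (1a,b). Letting $T\to\infty$ proves assertion (2). The choice $Y=H_1$ gives the sufficiency in assertion (3).

Now let $A$ be compact. The set $Z=Q_s\cap\operatorname{ran}A$ is $\sigma$-compact. If the problem has a solution for $g=I-z$, then $z=y+\mu\nabla h_2(y)$ for some $(y,\mu)\in Z\times\mathbb R$. The points of this form make up a $\sigma$-compact set. By Baire's theorem this set is not all of $H_2$, so the triple is not always solvable. □

**Corollary 1.** Let $H_1,H_2,r,s$ be as in Theorem 1, and fix a noncompact bounded linear operator $A:H_1\to H_2$. There is an always solvable triple $(C_r,Q_s,A)$ with $A(C_r)\subseteq Q_s$, in which both sets are connected, unbounded and uniformly prox-regular with constants $r$ and $s$.

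*Proof.* Take an infinite-dimensional subspace $Y$ on which $\|Ay\|\ge\lambda\|y\|$, with $\lambda>0$. The restrictions of $h_1$ and $h_2\circ A$ to $Y$ are $K'$-gauges, where $K'=K\max\{1,\|A\|^2/\lambda\}$. Put $c=2K'\max\{r,s\}$ and

$$C_r=\{x\in Y:h_1(x)\ge c,\ h_2(Ax)\ge c\},\qquad Q_s=\{h_2\ge c\}.$$

These sets are unbounded and satisfy $A(C_r)\subseteq Q_s$. Lemma 1(2) gives connectedness and prox-regularity. Proposition 3 with $a=0$, followed by (4), gives a solution for all admissible $f$ and $g$. □

For the negative results, we need a standard finite-dimensional fact. Its proof uses Minty's parametrization [16].

**Lemma 4.** Let $D\subseteq H$, let $z\in H$, and let $W$ be a finite-dimensional subspace. For almost every $u\in W$, the set $S(I-z-u,D)\cap W$ is countable.

*Proof.* Let $\Lambda_n$ be the set of pairs $(x,v)\in(D\cap W)\times W$ such that

$$\langle v-x,x'-x\rangle\le n\|x'-x\|^2,\quad\forall x'\in D\cap W.$$

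If $x\in S(I-z-u,D)\cap W$, then $(x,\operatorname{Proj}_Wz+u)\in\Lambda_n$ for some $n$. For two pairs in $\Lambda_n$, put $m=v+2nx$ and $m'=v'+2nx'$. Adding their defining inequalities gives $\langle m-m',x-x'\rangle\ge\|x-x'\|^2$. Thus $(x,v)$ is a Lipschitz function of $m$.

Extend $m\mapsto v$ to a Lipschitz mapping of $W$ into itself. By the area formula [17, 3.2.3], almost every point has countably many preimages. Taking the union over $n$ proves the lemma. □

**Theorem 2.** Let $H_1,H_2$ be separable real Hilbert spaces, with $H_2$ possibly finite-dimensional.

(1) If $\dim H_1=\infty$, then for each $r>0$ there is a connected, uniformly $r$-prox-regular set $C_r$ such that $S(f,C_r)$ meets every infinite-dimensional closed affine subspace, for every admissible $f$. Consequently, for any $Q_s$ and $g$, and any $A$ with $\dim\ker A=\infty$, every point of $S(g,Q_s)\cap\operatorname{ran}A$ is the image of a solution of SNVIP (1a,b).

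(2) Let $A:H_1\to H_2$ be bounded and linear, and let $Q\subseteq\operatorname{ran}A$ be a closed convex set with at least two points. There is a uniformly prox-regular set $C$ such that $(C,Q,A)$ is always solvable if and only if $\dim\ker A=\infty$.

*Proof.* For the first statement in (1), apply Theorem 1(2) with both spaces equal to $H_1$ and with the identity operator. The second statement follows by intersecting $S(f,C_r)$ with a fibre of $A$.

For admissible $g$, the set $S(g,Q)$ is a singleton because $Q$ is convex. Hence assertion (1) gives the sufficiency in assertion (2).

Suppose that $\dim\ker A<\infty$, and let $C$ be arbitrary. Choose a nondegenerate segment $L\subseteq Q$. The subspace $W=A^{-1}(\operatorname{span}L)$ is finite-dimensional. By Lemma 4, there is $f=I-u$ such that $S(f,C)\cap W$ is countable. Choose $y\in L$ outside the image of this set under $A$, and put $g=I-y$. Then $S(g,Q)=\{y\}$, and the split problem has no solution. □

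Next, we show that other pairs of sets fail for typical compact operators too.

**Theorem 3.** Let $H_1,H_2$ be separable, with $\dim H_1<\infty$ or $\dim H_2=\infty$. Let $C_r,Q_s$ be uniformly prox-regular, and suppose that $0$ is not an isolated point of $Q_s$. Then the compact operators $A$ for which $(C_r,Q_s,A)$ is always solvable form a meagre subset of the Banach space $\mathcal K$ of compact operators from $H_1$ to $H_2$.

*Proof.* By (1b), the set $\{(y,z):y\in S(I-z,Q_s)\}$ is closed. Hence

$$U=\{z\in H_2:0\notin S(I-z,Q_s)\}$$

is open. It is also nonempty: it equals $H_2$ if $0\notin Q_s$, and otherwise it contains every $z\in Q_s$ with $0<\|z\|<2s$.

Suppose that $\dim H_1<\infty$. By Lemma 4, choose an admissible $f$ with $S(f,C_r)$ countable, and put $g=I-z$ with $z\in U$. The set $S(g,Q_s)$ omits $0$ and lies in the closed nowhere dense set $\partial Q_s\cup\{z\}$. For $x\ne0$, the mapping $A\mapsto Ax$ is continuous and open. So only a meagre set of operators maps a point of $S(f,C_r)$ into $S(g,Q_s)$.

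Suppose now that $\dim H_2=\infty$, and put

$$\mathcal F_n=\{(A,z)\in\mathcal K\times U:Ax\in S(I-z,Q_s)\text{ for some }x\text{ with }\|x\|\le n\}.$$

This set is closed in $\mathcal K\times U$. Indeed, balls are weakly sequentially compact, and if $A_k\to A$ in $\mathcal K$ and $x_k\rightharpoonup x$, then $A_kx_k\to Ax$.

We show that $\mathcal F_n$ has empty interior. Let $(A,z)\in\mathcal K\times U$. After a small perturbation, $A$ has finite rank. Choose a unit vector $\nu_0\perp\operatorname{ran}A$ and put $W=\operatorname{ran}A+\mathbb R\nu_0$. By Lemma 4, after a small perturbation of $z$ within $U$, the set $Z=S(I-z,Q_s)\cap W$ is countable. Since $0\notin Z$, there are unit vectors $\nu\in W$, arbitrarily close to $\nu_0$, that are orthogonal to no point of $Z$. The operator

$$A'x=Ax-\langle Ax,\nu\rangle\nu$$

satisfies $\|A'-A\|\le\|A\|\|\nu-\nu_0\|$. Its range lies in $W\cap\nu^\perp$, so $(A',z)\notin\mathcal F_n$.

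Thus $\bigcup_n\mathcal F_n$ is meagre. By the Kuratowski–Ulam theorem [18, 8.41], its section over $A$ is meagre in $U$ for all $A$ outside a meagre set. For each such $A$, some $z\in U$ satisfies $\operatorname{ran}A\cap S(I-z,Q_s)=\emptyset$. □

Finally, the boundaries in Theorem 1 cannot be made $C^2$. The last step of the proof follows Smale's local properness argument [19].

**Theorem 4.** Let $D$ be a closed set with a $C^2$ boundary in a separable infinite-dimensional Hilbert space $H$. There are an affine admissible mapping $F$ and an infinite-dimensional subspace $V$ with $S(F,D)\cap V=\emptyset$. Consequently, property (2) of Theorem 1 fails if either set has a $C^2$ boundary, and property (3) fails if $Q_s$ has one.

*Proof.* Cover $\partial D$ by countably many sets $O_k$, with functions $\psi_k$ as in Definition 2. By continuity, the Hessians $\nabla^2\psi_k(y)$, together with $0$, form a norm-separable set of self-adjoint operators. Let $(L_i)$ be dense in this set. Choose an orthonormal sequence $(u_n)$ inductively so that

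$$u_n\perp L_iu_m\quad\text{whenever }i,m<n.$$

By self-adjointness, $\langle L_iu_m,u_n\rangle=0$ whenever $m\ne n$ and $\max\{m,n\}>i$.

Let $V$ be the closed span of the vectors $u_{2n}$, and let $P$ be the orthogonal projection onto the closed span of the vectors $u_{2n-1}$. Each $PL_i|_V$ has finite rank. Hence each $P\nabla^2\psi_k(y)|_V$ is compact.

Define a skew-adjoint operator $J$ by $Ju_{2n}=u_{2n-1}$ and $Ju_{2n-1}=-u_{2n}$, with $J=0$ on the orthogonal complement of all the $u_n$. For every $z$, the mapping $F(y)=y+Jy-z$ is admissible. Suppose that $S(F,D)$ meets $V$. Then $z$ belongs either to the proper closed subspace $(I+J)V$ or to the image of one of the $C^1$ mappings

$$\Phi_k(y,\mu)=y+Jy+\mu\nabla\psi_k(y),\quad(y,\mu)\in(O_k\cap V)\times\mathbb R.$$

By Baire's theorem, it suffices to show that each of these images is meagre.

Fix $\Phi=\Phi_k$ and a point $\omega_0$ of its domain. The derivative of $P\Phi$ at $\omega_0$ has the form $(v,t)\mapsto Jv+\Gamma(v,t)$, with $\Gamma$ compact. Choose a finite-rank orthogonal projection $\Pi$ of $V\oplus\mathbb R$ whose range contains $\{0\}\oplus\mathbb R$ and which satisfies $\|\Gamma(I-\Pi)\|\le1/4$. Take a closed ball $B$ about $\omega_0$, inside the domain, on which the derivative of $P\Phi$ stays within $1/4$ of its value at $\omega_0$. Since $\|(v,t)\|\le\|Jv\|+|t|$, we obtain, for $\omega,\omega'\in B$,

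$$\tfrac12\|\omega-\omega'\|\le\|P\Phi(\omega)-P\Phi(\omega')\|+(\|\Gamma\|+1)\|\Pi(\omega-\omega')\|.$$

Thus every sequence in $B$ along which $P\Phi$ converges has a convergent subsequence. It follows that $\Phi(B)$ is closed and meets each fibre of $P$ in a compact set. These fibres are infinite-dimensional affine subspaces, so $\Phi(B)$ has empty interior. Countably many such balls cover the domain, and the first assertion follows.

For $D=Q_s$, take $g=F$ and let $A$ be an isometry of $H_1$ onto $V$. Then the split problem has no solution. For $D=C_r$, take $f=F$ and any linear isometry $A$. Then it has no solution in $Y=V$. □

**Remark 1.** (1) Our positive results are existence theorems for specially constructed sets, and Algorithm 1 is a device of proof rather than a numerical method. If $f$ is $\alpha$-strongly monotone, adding two copies of (1a) shows that at most one solution satisfies $\|f(x^*)\|<\alpha r$. The solutions constructed here have $\|f(x^*)\|\to\infty$ as $T\to\infty$. We do not claim that the projection method of [1] converges to them.

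(2) We do not know whether Theorem 1 holds in nonseparable spaces, or whether the set $C$ in Theorem 2(2) can be chosen bounded when $Q$ is bounded and $A$ is surjective.

## References

1. Kazmi, KR: Split nonconvex variational inequality problem. Math. Sci. **7**, 36 (2013)
2. Censor, Y, Gibali, A, Reich, S: Algorithms for the split variational inequality problem. Numer. Algorithms **59**, 301–323 (2012)
3. Moudafi, A: Split monotone variational inclusions. J. Optim. Theory Appl. **150**, 275–283 (2011)
4. Li, J: Existence of solutions to split variational inequality problems and split minimization problems in Banach spaces. arXiv:1511.07068 (2015)
5. Huong, VT, Xu, HK, Yen, ND: Stability of nonhomogeneous split equality and split feasibility problems with possibly nonconvex constraint sets. Optimization, to appear
6. Uderzo, A: On Lipschitzian properties of multifunctions defined implicitly by "split" feasibility problems. arXiv:2603.29703 (2026)
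7. Odell, E, Schlumprecht, T: The distortion problem. Acta Math. **173**, 259–281 (1994); arXiv:math/9204213
8. Maurey, B, Rosenthal, HP: Normalized weakly null sequence with no unconditional subsequence. Studia Math. **61**, 77–98 (1977)
9. Gowers, WT, Maurey, B: The unconditional basic sequence problem. J. Am. Math. Soc. **6**, 851–874 (1993)
10. Schmidt, WM: On badly approximable numbers and certain games. Trans. Am. Math. Soc. **123**, 178–199 (1966)
11. Whitney, H: A function not constant on a connected set of critical points. Duke Math. J. **1**, 514–517 (1935)
12. Kupka, I: Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds. Proc. Am. Math. Soc. **16**, 954–957 (1965)
13. Azagra, D, Deville, R: James' theorem fails for starlike bodies. J. Funct. Anal. **180**, 328–346 (2001)
14. Wells, JC: Differentiable functions on Banach spaces with Lipschitz derivatives. J. Differ. Geom. **8**, 135–152 (1973)
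15. Azagra, D, Le Gruyer, E, Mudarra, C: Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal. **274**, 3003–3032 (2018); arXiv:1706.02235
16. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
17. Federer, H: Geometric Measure Theory. Springer, New York (1969)
18. Kechris, AS: Classical Descriptive Set Theory. Springer, New York (1995)
19. Smale, S: An infinite dimensional version of Sard's theorem. Am. J. Math. **87**, 861–866 (1965)
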